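# Feedback Controllable Components of Symmetric Multiscale Dynamics Are Pink Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback Controllability Components Analysis (FCCA) extracts the readouts of a neural population that minimize a product of causal and acausal estimation errors. Its divergence from PCA has been attributed to non-normal dynamics, but the signals that it selects have not been characterized. We characterize them for stable, symmetric linear dynamics with isotropic noise and exact second order statistics. Let $L$ be the logarithmic width of the band of timescales visible to the method. We prove that no $d$-dimensional readout lowers the FCCA cost by more than $\frac{\pi-1}{\pi^2}dL+O(d)$, and that approaching this bound requires a $1/f$ power spectrum. For a single readout with no weight on modes slower than the analysis window, the shortfall is comparable, up to an additive constant, to the integrated squared deviation of the spectral exponent from one. If $d$ is fixed and the decay rates fill a widening band densely, the bound is asymptotically attained, and the FCCA and PCA subspaces become orthogonal. In a second regime, with a fixed window of at least two bins and shrinking bin width, PCA is a worst subspace to first order. FCCA and PCA can therefore diverge maximally without any non-normality.

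## 1 Introduction

A dimensionality reduction method is easier to interpret once we know which signals it prefers. PCA prefers signals of large variance. Dynamical Components Analysis prefers predictable signals, and for time-reversible data with a one-step window it reduces to Slow Feature Analysis [Clark et al., 2019]. Kumar, Frank and Bouchard [2024] introduced FCCA to find subspaces of population activity that are amenable to feedback control. They found that these subspaces lie far from those of PCA and decode behavior better. What does a feedback controllable component look like as a time series?

Earlier theory suggests that for symmetric dynamics it should be a slow eigenmode. Kumar et al. proved that the PCA subspace is then a critical point of a control cost, and concluded that non-normality is what separates the two methods. As their appendix notes, that cost uses a different regulator from the one in FCCA, so their theorem leaves open what FCCA itself selects. Work on optimal sensor design [Belabbas, 2016] concerns the trace of a single Riccati solution, which is again a different cost.

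Here, we analyze the FCCA cost itself for symmetric dynamics with isotropic noise. We treat both its Riccati form and the finite-window form that is applied to data. We show that it rewards readouts with a $1/f$ spectrum, or pink noise. When the decay rates cover many decades densely, an optimal readout lowers the cost by about one half per decade and per output channel. An eigenmode lowers it by at most one in total. We then solve the limit of small bins, in which a single optimal readout mixes the slowest mode with the fastest.

Our main tool is an exact formula for the cost in terms of the phase of the readout's spectral factor. It builds on several classical ideas. Canonical correlations between past and future are Hankel singular values of this phase [Jewell and Bloomfield, 1983; Green and Anderson, 1989]. Hankel norms have frequency-domain expressions [Hanzon, 1992], and phase determines spectral slope [Bode, 1945]. The number $(\pi-1)/\pi^2$ can be computed from the logarithmic eigenvalue density of the Hilbert matrix and the Carleman operator [Widom, 1966; Pastur and Pushnitski, 2025]. It is also well known that relaxing modes can be superposed to produce $1/f$ noise [van der Ziel, 1950], and the best such approximation is known [Xiang et al., 2026]. In those works the operator or target spectrum is given. Our contribution is to show that this spectrum is forced by optimization over all readouts, with a quantitative estimate for nearly optimal ones.

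## 2 The FCCA cost of symmetric linear dynamics

We consider the stationary system
$$\dot x=-Sx+\dot w,\qquad y=Cx,\qquad C\in\mathbb R^{d\times N},\quad CC^\top=I_d,$$
where $\dot w$ is unit white noise and $S$ is symmetric with eigenvalues (decay rates) $0<s_1\le\dots\le s_N$. This is the setting of Theorem 2 of Kumar et al., except that rates may repeat. We work in the eigenbasis of $S$ and write $c_i$ for the columns of $C$. The state covariance is $\Pi=(2S)^{-1}$, so PCA selects the $d$ slowest modes.

### 2.1 FCCA measures how much of the whitened state a readout recovers

The FCCA cost is $\operatorname{Tr}(Q\tilde P)$. Here $Q$ is the error covariance for estimating $x(0)$ from the past of $y$, and $\tilde P$ is the error covariance for estimating $\Pi^{-1}x(0)$ from its future. There are two forms.

* In the **Riccati form** (eqs. 5 and 9 of Kumar et al.), $y$ is observed continuously in unit white noise. Then $Q$ is the stabilizing solution of
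$$SQ+QS+QC^\top CQ=I. \tag{1}$$
* In the **sampled form** (their eq. 11), the past consists of $y(-\tau),\dots,y(-T\tau)$, and the future is its mirror image. We allow $T=\infty$. Except in Theorem 3, we measure time in bins, so that $\tau=1$.

In both forms, time reversibility gives $\tilde P=\Pi^{-1}Q\Pi^{-1}$. Let $\xi=\Pi^{-1/2}x$ be the whitened state. The covariance of its estimate is $H=I-\Pi^{-1/2}Q\Pi^{-1/2}$, and $0\le H\le I$. With no observations the cost is $N$, so FCCA maximizes the **score**
$$\mathcal G(C)=N-\operatorname{Tr}(Q\tilde P)=\operatorname{Tr}(2H-H^2). \tag{2}$$
A readout of $d$ eigenmodes is independent of all other modes. Its $H$ has rank at most $d$, and hence $\mathcal G(C_{\rm PCA})\le d$.

### 2.2 Spectral exponents measure distance from pink noise

For a unit vector $v\in\mathbb R^d$, put $F_v(\omega)=\sum_i(v^\top c_i)^2/(s_i^2+\omega^2)$. The power spectrum of the observations in direction $v$ is
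$$\Phi_v(\omega)=1+F_v(\omega)\quad\text{(Riccati)},\qquad \Phi_v(\omega)=\sum_{n\in\mathbb Z}F_v(\omega+2\pi n)\quad\text{(sampled)}. \tag{3}$$
The **visible band** is $[a,1]$, where $a=s_1$ in the Riccati form and $a=\max(s_1,1/T)$ in the sampled form. In Section 3 we assume $a<1$ and write $L=\log(1/a)$.

For $0<h\le1$, define the exponent of the spectrum across a frequency ratio $e^h$, and its squared deviation from one:
$$\alpha_v(u,h)=\frac1h\log\frac{\Phi_v(e^{u-h})}{\Phi_v(e^u)},\qquad D_v(h)=\int_{-L}^0\big(\alpha_v(u,h)-1\big)^2du .$$
White, pink and Brownian noise have exponents $0$, $1$ and $2$. When $d=1$ we omit $v$ and set $\bar D=\int_0^1D(h)\,dh$.

## 3 FCCA selects pink noise when timescales fill the band

Throughout, $K$ denotes a positive absolute constant, independent of $N,d,S,C$ and $T$, and
$$\gamma=\frac{\pi-1}{\pi^2}=0.2169\ldots$$
Our first result needs no assumption on how the rates are distributed.

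**Theorem 1.** *In either form of FCCA, the following hold.*

*(a) For every readout $C$ and unit vector $v$,*
$$\mathcal G(C)\le\gamma dL+Kd-D_v(1)/K .$$

*(b) If $d=1$, then $\gamma L-\mathcal G(C)\ge\bar D/K-K$. If also $c_i=0$ whenever $s_i<a$, then*
$$\bar D/K-K\ \le\ \gamma L-\mathcal G(C)\ \le\ K\bar D+K .$$

The last condition is automatic in the Riccati form, and in the sampled form when $T\ge1/s_1$. In these cases, the cost of a single readout measures its distance from pink noise.

All proofs are in the Appendix. To see the mechanism, take $d=1$ in the Riccati form. Let $\phi\in[0,\pi/2]$ be the phase lag of the minimum-phase factor of $\Phi$. Lemma 1 shows that
$$\mathcal G=\int_0^\infty\Big(\frac{\sin2\phi}{\pi}-\frac{\sin^22\phi}{\pi^2}\Big)\frac{d\omega}{\omega}-\mathcal E,$$
where $\mathcal E\ge0$ penalizes variation of the phase. White noise ($\phi=0$) and Brownian noise ($\phi=\pi/2$) both contribute nothing. The integrand is largest, and equals $\gamma$, at $\phi=\pi/4$, which is the phase of pink noise.

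Whether a population can produce such a readout depends on the gaps between its rates. Suppose that at least $d$ modes have rates in $[a,1]$. Split these modes into $d$ nonempty groups with sets of log-rates $U_1,\dots,U_d$, and define
$$M=\min_{\text{splittings}}\ \sum_{j=1}^d\int_{-L}^0\operatorname{dist}(u,U_j)^2\,du .$$

**Theorem 2.** *In either form, every global optimizer $C$ of FCCA has the following properties.*

*(a) Its score satisfies $\gamma dL-K(d+M)\le\mathcal G(C)\le\gamma dL+Kd$.*

*(b) For every unit vector $v$, $D_v(1)\le K(d+M)$.*

*(c) For every unit vector $v$ and every $\omega\in[a,1]$,*
$$\sum_{i:\,s_i\le\omega}(v^\top c_i)^2\le K\omega\exp\Big(K\sqrt{(d+M)\log(1/\omega)}\Big).$$

*In particular, suppose that $d$ is fixed, $L\to\infty$ and $M=o(L)$. Then $\mathcal G(C)\sim\gamma dL$, and the band average of $(\alpha_v(u,1)-1)^2$ tends to zero uniformly in $v$. Moreover, all principal angles between the FCCA and PCA subspaces tend to $\pi/2$.*

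For example, take evenly spaced rates $s_i=i/N$ and deal the modes in the band cyclically into $d$ groups. Near the $i$th log-rate the distance to each group is $O_d(1/i)$, so $M=O_d(1)$. The optimal sampled score is therefore
$$\gamma d\log\min(N,T)+O_d(1).$$
Since $\gamma\log10=0.4996\ldots$, each channel gains about one half per decade. By (b), every direction of the optimal subspace has exponent within $\varepsilon$ of one, apart from $O_d(\varepsilon^{-2})$ decades. This number does not grow with the band.

## 4 With small bins, PCA is a worst subspace to first order

Theorems 1 and 2 are informative when $L$ is large. Kumar et al. used $T=3$, so we also consider a fixed number of bins.

**Theorem 3.** *Fix $S$ and $2\le T<\infty$. As $\tau\to0$, the sampled score satisfies, uniformly in $C$,*
$$\mathcal G(C)=d+(T-1)\tau\,\Psi(C)+O_{S,T}(\tau^2),\qquad \Psi(C)=\operatorname{Tr}\big[CSC^\top-(CS^{-1}C^\top)^{-1}\big].$$
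*The function $\Psi$ is nonnegative. It vanishes exactly on the invariant subspaces of $S$, which include the PCA subspace. If $d=1$ and $s_1<s_2$, the angle between any FCCA optimizer and the first principal component tends to $\arctan\big((s_N/s_1)^{1/4}\big)>\pi/4$.*

Thus the methods can differ by more than $45^\circ$ for two symmetrically coupled neurons.

The function $\Psi$ is known in statistics as a measure of the inefficiency of least squares. Rao [1985] showed that its maximum for $2d\le N$ is $\sum_{j\le d}(\sqrt{s_{N+1-j}}-\sqrt{s_j})^2$. This value is attained by rows proportional to $s_j^{1/4}e_j+s_{N+1-j}^{1/4}e_{N+1-j}$, which pair the $j$th slowest mode with the $j$th fastest.

## 5 Discussion

For symmetric dynamics with densely spread timescales, FCCA favors a definite kind of signal: a mixture of modes with a $1/f$ spectrum. The reason is that its cost whitens the state. Every mode then counts equally, and a single channel can recover part of a different mode in each frequency range.

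These results are consistent with the critical point theorem of Kumar et al., which concerns another cost, and they do not bear on their decoding results. They do show that a large angle between FCCA and PCA is not, by itself, evidence of non-normality. Likewise, $1/f$ structure in an FCCA component may have been selected by the method. A symmetric system with matched decay rates is a natural control for both observations.

The sampled score does not depend on state coordinates. In that form, Theorems 1 and 2(a,b) therefore extend to every stable system $\dot x=Ax+B\dot w$ with $B$ invertible and $ABB^\top$ symmetric, that is, with detailed balance. We have not treated irreversible dynamics or estimated covariances, and we have not optimized $K$. The two-sided estimate in Theorem 1(b) is proved only for $d=1$.

## A Appendix

We first express the Riccati score through a matrix-valued phase (A.1), and then convert phase into spectral exponent (A.2). We reduce the sampled form to the Riccati form in A.3. Theorems 2 and 3 are proved in A.4 and A.5.

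Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute, except in A.5. We often use that (2) increases with each eigenvalue of $H$, with slope at most $2$.

Write $\beta_v(u)=-\partial_u\log\Phi_v(e^u)$, so that $\alpha_v(u,h)$ is the mean of $\beta_v$ on $[u-h,u]$. Each mode contributes to $\Phi_v$ a nonnegative multiple of $(s_i^2+\omega^2)^{-1}$, or of $(\sinh^2(s_i/2)+\sin^2(\omega/2))^{-1}$ in the sampled form. Hence $0\le\beta_v\le2$ for $u\le0$. Integrating $\alpha_v(u,1)$ and applying Cauchy–Schwarz gives, for $-L\le u_1\le u_2\le0$,
$$\log\frac{\Phi_v(e^{u_1})}{\Phi_v(e^{u_2})}\le(u_2-u_1)+\sqrt{(u_2-u_1)D_v(1)}+1. \tag{4}$$

### A.1 An exact formula for the score

In A.1 and A.2 we treat the Riccati form under the weaker assumptions $CC^\top\le I$ and $S\ge aI$, with $0<a<1$.

Let $\Gamma=QC^\top$ be the Kalman gain, and let $G=\Pi^{-1/2}\Gamma$ have rows $g_i^\top$. Equation (1) becomes $SH+HS=GG^\top$, so
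$$H_{ij}=\frac{g_i^\top g_j}{s_i+s_j},\qquad H=\int_0^\infty e^{-St}GG^\top e^{-St}dt. \tag{5}$$
For $\sigma>0$ and a unit vector $b$, Cauchy–Schwarz gives
$$\Big\|\int_0^\infty e^{-\sigma t}G^\top e^{-St}b\,dt\Big\|^2\le \frac{b^\top Hb}{2\sigma}\le\frac1{2\sigma}.$$
Since $G$ has rank at most $d$, it follows that
$$\|(\sigma+S)^{-1}G\|_F^2\le d/(2\sigma). \tag{6}$$

Define $W(z)=I+C(z+S)^{-1}\Gamma$. Its determinant is $\det(z+S+\Gamma C)/\det(z+S)$. Because $Q$ is stabilizing, $W$ is analytic and invertible on $\operatorname{Re}z\ge0$. Substituting $\Gamma\Gamma^\top=I-SQ-QS$ gives
$$W(z)W(z')^\top=I+C(z+S)^{-1}\big[I+(z+z')Q\big](z'+S)^{-1}C^\top. \tag{7}$$
The same substitution gives $W(z)\Gamma^\top=C(z+S)^{-1}[I+Q(z-S)]$. The $i$th column of this identity at $z=s_i$ yields
$$W(s_i)g_i=c_i/\sqrt{2s_i}. \tag{8}$$

By (7), $W(z)W(-z)^\top=I+C(S^2-z^2)^{-1}C^\top$ is even in $z$. The phase matrix $\Theta(z)=W(-z)^{-1}W(z)$ is therefore symmetric. It also satisfies $\Theta(z)\Theta(-z)=I$, so it is unitary on the imaginary axis. Write
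$$\Theta(ie^u)=X(u)-iY(u),$$
where $X,Y$ are real symmetric and $X^2+Y^2=I$.

**Lemma 1.** *Let $w_\pm(h)=\operatorname{csch}^2(h/2)\pm\operatorname{sech}^2(h/2)>0$. Then*
$$\mathcal G=\int_{\mathbb R}\operatorname{Tr}\Big(\frac Y\pi-\frac{Y^2}{\pi^2}\Big)du-\mathcal E,$$
*where*
$$\mathcal E=\frac1{16\pi^2}\iint\Big[w_+(u-u')\|X(u)-X(u')\|_F^2+w_-(u-u')\|Y(u)-Y(u')\|_F^2\Big]du\,du'.$$

*Proof.* Write $\Theta(i\omega)-I=\int_{\mathbb R}k(t)e^{-i\omega t}dt$, with $k$ real and exponentially decaying. By (8), the part of $\Theta$ with poles in the left half-plane is $\sum_ig_ig_i^\top/(z+s_i)$. Thus $k(t)=G^\top e^{-St}G$ for $t>0$, and (5) gives
$$\int_0^\infty\operatorname{Tr}k\,dt=2\operatorname{Tr}H,\qquad\int_0^\infty t\|k\|_F^2\,dt=\operatorname{Tr}H^2.$$
Since $\Theta(0)=I$, we have $\int_{\mathbb R}k=0$. Integrating $Y=\int k(t)\sin(\omega t)\,dt$ against $d\omega/\omega$ therefore gives
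$$\int\operatorname{Tr}Y\,du=\frac\pi2\int\operatorname{sgn}(t)\operatorname{Tr}k(t)\,dt=2\pi\operatorname{Tr}H .$$

Next, Plancherel's theorem and unitarity give
$$2\pi\int_{\mathbb R}t\|k\|_F^2\,dt=i\int\operatorname{Tr}\big[(\Theta^{-1}-I)\partial_\omega\Theta\big]d\omega=i\big[\log\det\Theta-\operatorname{Tr}\Theta\big]_{\omega=-\infty}^{\infty}.$$
This vanishes, because $\det W(i\omega)$ has winding number zero. Hence $\int|t|\|k\|_F^2\,dt=2\operatorname{Tr}H^2$. Using Plancherel again, with $\int|e^{iht}-1|^2h^{-2}dh=2\pi|t|$, we get
$$\operatorname{Tr}H^2=\frac1{8\pi^2}\iint\frac{\|\Theta(i\omega)-\Theta(i\omega')\|_F^2}{(\omega-\omega')^2}\,d\omega\,d\omega'.$$

Substitute $\omega=\pm e^u$ and $\omega'=\pm e^{u'}$. The two quadrants with equal signs have total weight $\frac12\operatorname{csch}^2\frac{u-u'}2$. The other two have total weight $\frac12\operatorname{sech}^2\frac{u-u'}2$, and in them $Y(u')$ changes sign. Now use
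$$\|Y(u)+Y(u')\|_F^2=2\|Y(u)\|_F^2+2\|Y(u')\|_F^2-\|Y(u)-Y(u')\|_F^2$$
and $\int\operatorname{sech}^2(h/2)\,dh=4$. The result is $\operatorname{Tr}H^2=\pi^{-2}\int\operatorname{Tr}Y^2du+\mathcal E$, and the lemma follows from (2). $\square$

**Lemma 2.** *We have $0\le Y\le I$ and $\|\Theta(ie^u)-I\|\lesssim e^{-\operatorname{dist}(u,[-L,0])}$.*

*Proof.* Evaluate at $z=i\omega$ with $\omega>0$, and put $R=(S^2+\omega^2)^{-1}$. Then $WW^*=I+CRC^\top$. Symmetry of $\Theta$ gives $WW^\top=W\Theta W^*$. Taking anti-Hermitian parts in (7) with $z'=z$ gives
$$WYW^*=2\omega\,CR\,(S-SQS+\omega^2Q)\,RC^\top. \tag{9}$$
Since $0<Q\le(2S)^{-1}$, the middle factor lies between $S/2$ and $S^{-1}R^{-1}$. Thus $0\le Y\le(2\omega/a)I$.

For high frequencies, rewrite (1) as $(Q^{-1}-S)^2=S^2+C^\top C$, where $Q^{-1}-S\ge S>0$. Operator monotonicity of the square root gives $Q^{-1}\ge(C^\top C)^{1/2}\ge C^\top C$, so $\|Q^{1/2}C^\top\|\le1$. For $\omega\ge1$ we have $RSR\le\omega^{-3}I$. Since $\omega^2R=I-S^2R$, we also have
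$$\|\omega^2Q^{1/2}RC^\top\|\le1+\|\Pi^{1/2}S^2R\|\le2 .$$
Then (9) and $WW^*\ge I$ give $Y\le(10/\omega)I$.

Finally, $X\to I$ at both ends of the axis, and $X$ is invertible wherever $\|Y\|<1$. By continuity, $X=(I-Y^2)^{1/2}$ for $\omega<a/2$ and for $\omega>10$. This proves the estimate there. Elsewhere it follows from $\|\Theta\|=1$. $\square$

Put $\delta(u)=\operatorname{Tr}(I-Y(u))$ and $\Delta=\int_{-L}^0\delta\,du+\mathcal E$. For $0\le t\le1$, the quantity
$$\gamma-\frac t\pi+\frac{t^2}{\pi^2}=\frac{(1-t)(\pi-1-t)}{\pi^2}$$
lies between $(1-t)/9$ and $1-t$. The two lemmas therefore imply
$$\Delta/9-O(d)\le\gamma dL-\mathcal G\le\Delta. \tag{10}$$

### A.2 Proof of Theorem 1 in the Riccati form

By (10), it suffices to show that $D_v(1)\lesssim1+\Delta$, and that $1+\bar D\asymp1+\Delta$ when $d=1$.

**A scalar phase.** Let $\psi(z)=v^\top W(z)W(z)^\top v$. Then $\psi(0)>0$ and $\psi(\infty)=1$. By (9), $\operatorname{Im}\psi(i\omega)<0$ for $\omega>0$, unless $C^\top v=0$, in which case $\psi\equiv1$. By the argument principle, $\psi$ has no zeros in $\operatorname{Re}z\ge0$.

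Write $\psi(ie^u)=\Phi_v(e^u)\,r(u)e^{-i\theta(u)}$ with $r>0$ and $0\le\theta<\pi$. Then $re^{-i\theta}=n^*\Theta n$, where $n$ is the unit vector along $W^*v$. Hence
$$r\le1,\qquad r\sin\theta\ge1-\delta, \tag{11}$$
and $\theta\lesssim e^{-\operatorname{dist}(u,[-L,0])}$ by Lemma 2. When $d=1$, we have $r=1$ and $\Theta=e^{-i\theta}$.

We compare $\psi$ with $\psi_0(z)=(z+1)/(z+a)$. Its phase lag is $\theta_0(u)=\arctan(e^u/a)-\arctan e^u$. Let $\alpha_0(u,h)$ be the exponent of the spectrum $|\psi_0(i\omega)|$, and let $\mathbf 1$ be the indicator of $[-L,0]$. The functions $\theta_0-\frac\pi2\mathbf 1$, $\theta_0'$ and $\alpha_0(\cdot,h)-\mathbf 1$ decay exponentially away from $\{-L,0\}$, so their $L^2$ norms are $O(1)$. Also, (3) gives $0\le\beta_v(u)\le2\min(1,e^{2u}/a^2,e^{-2u})$. Uniformly in $h$, therefore,
$$\|\alpha_v(\cdot,h)-\alpha_0(\cdot,h)\|_{L^2(\mathbb R)}=\sqrt{D_v(h)}+O(1). \tag{12}$$

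Write $\log(\psi/\psi_0)(ie^u)=p(u)-iq(u)$, so that $q=\theta-\theta_0$. Since $1-\sin\theta\asymp(\theta-\pi/2)^2$ on $[0,\pi]$, we get
$$1+\|q\|_2^2\asymp1+\int_{-L}^0(1-\sin\theta)\,du\le1+\Delta. \tag{13}$$

**From phase to exponent.** The function $f(\zeta)=\partial_\zeta\log(\psi/\psi_0)(e^\zeta)$ is analytic and decays exponentially in the strip $|\operatorname{Im}\zeta|\le\pi/2$. Its boundary values are $f(u\pm i\pi/2)=p'\mp iq'$. Shifting contours shows that their Fourier transforms are $e^{\mp\pi t/2}\hat f(t)$. Eliminating $\hat f$ gives Bode's relation,
$$\widehat{p'}(t)=-t\coth(\pi t/2)\,\hat q(t).$$
Hence
$$\|p(\cdot-h)-p\|_2^2=\frac1{2\pi}\int4\sin^2(th/2)\coth^2(\pi t/2)\,|\hat q(t)|^2dt. \tag{14}$$
By the definitions,
$$h(\alpha_v-\alpha_0)(u,h)=p(u-h)-p(u)+\log r(u)-\log r(u-h). \tag{15}$$

**Part (a).** For $h=1$ the multiplier in (14) is bounded, so $\|p(\cdot-1)-p\|_2^2\lesssim1+\Delta$. Consider the set of $u\in[-L+1,0]$ at which $\delta(u)$ and $\delta(u-1)$ are both at most $1/2$. By (11), $|\log r|^2\le2\delta$ at both points. By (15), this set contributes $O(1+\Delta)$ to $D_v(1)$. The rest of $[-L,0]$ has measure at most $1+4\Delta$, and $|\alpha_v-1|\le1$ there. Thus $D_v(1)\lesssim1+\Delta$.

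**Part (b).** Now $r=1$. We have $\int_0^1\sin^2(th/2)h^{-2}dh\asymp\min(t^2,|t|)$, so (12), (14) and (15) give
$$1+\bar D\asymp1+\int(1+|t|)|\hat q|^2dt .$$
The weights $w_\pm(h)$ are comparable to $h^{-2}$ near zero and decay exponentially. Also, $|e^{-i\theta(u)}-e^{-i\theta(u')}|\asymp|\theta(u)-\theta(u')|$, because $0\le\theta\le\pi$. By Plancherel,
$$\mathcal E\asymp\int\min(t^2,|t|)\,|\hat\theta|^2dt.$$
Since $\|\theta_0'\|_2\lesssim1$, it follows that $1+\mathcal E\asymp1+\int\min(t^2,|t|)|\hat q|^2dt$. Adding the comparison in (13), where now $1-\sin\theta=\delta$, gives $1+\Delta\asymp1+\bar D$. $\square$

### A.3 Proof of Theorem 1 in the sampled form

Put $\lambda_i=e^{-s_i}$, $\Lambda=\operatorname{diag}(\lambda_i)$, $\sigma_i=(1-\lambda_i)/(1+\lambda_i)$ and $\varpi=\tan(\omega/2)$. Write $y=\bar C\xi$, and let $m_i=\sqrt{\sigma_i}\,\bar c_i$, where $\bar c_i$ are the columns of $\bar C$.

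An invertible change of output coordinates preserves the score and the family of exponents $\alpha_v$. We may therefore assume $\sum_im_im_i^\top=I$. The spectral density matrix of $y$ is then
$$\sum_i\frac{(1-\lambda_i^2)\bar c_i\bar c_i^\top}{|1-\lambda_ie^{i\omega}|^2}=(1+\varpi^2)\sum_i\frac{m_im_i^\top}{\sigma_i^2+\varpi^2}=I+\sum_i\frac{(1-\sigma_i^2)m_im_i^\top}{\sigma_i^2+\varpi^2}. \tag{16}$$
As a function of $\varpi$, this is the spectrum of a **companion** Riccati problem with rates $\sigma_i$ and readout columns $\sqrt{1-\sigma_i^2}\,m_i$. That readout is a contraction, so A.1 and A.2 apply to it. In this subsection $W,G,H^c,\mathcal G^c$ refer to the companion, and $H_T,\mathcal G_T$ to the sampled problem.

**Lemma 3.** *We have $H_\infty=\Lambda^{1/2}H^c\Lambda^{1/2}$ and $\mathcal G^c-4d\le\mathcal G_\infty\le\mathcal G^c$.*

*Proof.* The function $V(\zeta)=W\big(\frac{1-\zeta}{1+\zeta}\big)$ is a spectral factor of (16), analytic and invertible on the closed unit disk. Applying the causal filter $V^{-1}$ to $y$ gives its normalized innovations $\nu_t$. For $n\ge1$, (8) gives
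$$\mathbb E[\xi_i(0)\nu_{-n}]=\lambda_i^n\eta_i,\qquad\eta_i=V(\lambda_i)^{-1}\bar c_i=\sqrt{2/(1-\sigma_i^2)}\;g_i .$$
Summing over $n$,
$$(H_\infty)_{ij}=\frac{\lambda_i\lambda_j\,\eta_i^\top\eta_j}{1-\lambda_i\lambda_j}=\sqrt{\lambda_i\lambda_j}\,\frac{g_i^\top g_j}{\sigma_i+\sigma_j}.$$
This is the first claim. It shows that each ordered eigenvalue of $H_\infty$ is at most the corresponding eigenvalue of $H^c$. The traces differ by $\sum_i(1-\lambda_i)\|g_i\|^2/(2\sigma_i)\le\|G\|_F^2$. Since $\sigma_i<1$, (6) with $\sigma=1$ gives $\|G\|_F^2\le2d$. $\square$

Call a mode *slow* if $s_i<a$, and *fast* otherwise. Slow modes exist only when $a=1/T$. Define a modified system, marked $\sharp$, by keeping the $m_i$ and replacing $\sigma_i$ by $\max(\sigma_i,a^\sharp)$, where $a^\sharp=\tanh(a/2)$. Let $D_v^\sharp$ be computed from its companion on the band $[a^\sharp,1]$, whose logarithmic width is $L+O(1)$.

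**Lemma 4.** *We have $\mathcal G_T\le\mathcal G_\infty^\sharp+3d$. Uniformly in $h$ and $v$, $\sqrt{D_v(h)}=\sqrt{D_v^\sharp(h)}+O(1)$.*

*Proof.* The modification decreases each slow term of the middle sum in (16). Thus, jointly with the fast modes, $y$ has the law of $y^\sharp$ plus independent Gaussian noise. The fast principal blocks therefore satisfy $(H_T)_{\rm ff}\le(H_\infty^\sharp)_{\rm ff}$. Writing the score as $2\operatorname{Tr}H-\|H\|_F^2$ and using eigenvalue interlacing, we get
$$\mathcal G_T\le\mathcal G_\infty^\sharp+2\operatorname{Tr}(H_T)_{\rm ss}.$$

Revealing the fast modes can only increase the slow block $(H_T)_{\rm ss}$. To bound its trace, we may thus assume that all modes are slow, and discard redundant rows of $\bar C$. The sample $y_{-1}$ contributes at most $d$.

By reversibility, $\xi_{-k-1}=\Lambda\xi_{-k}+\epsilon_k$, where $\epsilon_k$ has covariance $I-\Lambda^2$ and is independent of $\xi_{-k},\dots,\xi_0$. Let $\tilde\xi$ be the residual of $\xi_{-k}$ given $y_{-1},\dots,y_{-k}$. Since $\bar C\tilde\xi=0$, the residual of $y_{-k-1}$ is $\bar C(\Lambda-I)\tilde\xi+\bar C\epsilon_k$. Its covariance is at least $\bar C(I-\Lambda^2)\bar C^\top$. Also, $\operatorname{Cov}(\tilde\xi,\xi_0)$ is a contraction. This sample therefore increases the trace by at most
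$$\operatorname{Tr}\big[(\bar C(I-\Lambda^2)\bar C^\top)^{-1}\bar C(I-\Lambda)^2\bar C^\top\big]\le d\max_i\sigma_i\le\frac d{2T}.$$
Summing gives $\operatorname{Tr}(H_T)_{\rm ss}\le3d/2$, which proves the first claim.

For the second claim, (16) shows that $-\partial\log\Phi_v/\partial\log\varpi$ is a weighted mean of the numbers $2\varpi^2/(\sigma_i^2+\varpi^2)$, minus $2\varpi^2/(1+\varpi^2)$. The weights are proportional to $(v^\top m_i)^2/(\sigma_i^2+\varpi^2)$. Let $a/e\le\omega\le1$. Modifying the rates and replacing $\varpi$ by $\omega/2$ changes these numbers and weights by factors $\exp O(a^2/\omega^2+\omega^2)$. Also, $d\log\varpi/d\log\omega=1+O(\omega^2)$. If $\beta_v^\sharp$ is the exponent of the modified companion, then
$$\beta_v(u)=\beta_v^\sharp(u-\log2)+O(a^2e^{-2u}+e^{2u}),\qquad -L-1\le u\le0 .$$
The error has bounded $L^2$ norm. After the shift, the two bands differ by a set of bounded measure. Averaging over $[u-h,u]$ proves the claim. $\square$

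Lemmas 3 and 4, together with A.2 for the modified companion, prove part (a) and the first inequality of part (b). The remaining inequality needs a bound on the loss caused by a finite window.

**Lemma 5.** *If $d=1$ and the readout has no weight on slow modes, then $\mathcal G_\infty-\mathcal G_T\lesssim1+\bar D$.*

*Proof.* Discard modes of zero weight, so that all $\sigma_i\gtrsim a$. The estimate of $\xi_i(0)$ from the infinite past is $\sum_{n\ge0}\kappa_{in}y_{-1-n}$, where
$$\kappa_i(\zeta)=\sum_n\kappa_{in}\zeta^n=\frac{\lambda_i\eta_i}{(1-\lambda_i\zeta)V(\zeta)} .$$
The finite-window estimate is its orthogonal projection onto the span of $y_{-1},\dots,y_{-T}$. It is therefore at least as close as the truncation to $n<T$. Since $\Phi\le\Phi(0)$ and $1/T\le a$, Parseval's identity gives
$$\operatorname{Tr}(H_\infty-H_T)\le\Phi(0)\sum_i\sum_{n\ge T}\kappa_{in}^2\le\frac{a^2\Phi(0)}\pi\int_0^\pi\sum_i|\kappa_i'(e^{i\omega})|^2d\omega .$$

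As a function of $\varpi^2$, (16) has one zero at $-1$ and one between each pair of consecutive poles. So $V$ is a constant multiple of $\prod_j(1-\mu_j\zeta)/(1-\lambda_j\zeta)$, taken over distinct rates, where the intervals $[\mu_j,\lambda_j]\subset[0,e^{-a}]$ are disjoint. For $0\le t\le1$ and $0\le\omega\le\pi$ we have $|1-te^{i\omega}|\asymp1-t+\omega$. At $\zeta=e^{i\omega}$, therefore,
$$\Big|\frac{V'}V\Big|=\Big|\sum_j\int_{\mu_j}^{\lambda_j}\frac{dt}{(1-t\zeta)^2}\Big|\lesssim\frac1{a+\omega},\qquad\text{and hence}\qquad|\kappa_i'|\lesssim\frac{|\kappa_i|}{a+\omega}.$$
Since $\lambda_i^2\eta_i^2\le2g_i^2$, (6) with $\sigma=a+\omega$ gives $\Phi(\omega)\sum_i|\kappa_i|^2\lesssim1/(a+\omega)$. Thus
$$\operatorname{Tr}(H_\infty-H_T)\lesssim\int_0^\pi\frac{J(\omega)}{a+\omega}\,d\omega,\qquad J(\omega)=\frac{a^2\Phi(0)}{(a+\omega)^2\Phi(\omega)} .$$

Comparing the terms of (16) one at a time gives $J\lesssim1$. The ranges $\omega\le a$ and $\omega\ge1$ therefore contribute $O(1)$, and $\Phi(0)\lesssim\Phi(a)$. For $\omega=ae^t\in[a,1]$, (4) gives $J\lesssim\exp(-t+\sqrt{tD(1)})$. This is $O(e^{-t/2})$ once $t\ge4D(1)$, so the integral is $O(1+D(1))$.

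Finally, $\alpha(u,1)=h\alpha(u,h)+(1-h)\alpha(u-h,1-h)$. Convexity gives $D(1)\le D(h)+D(1-h)+1$, and integrating over $h$ gives $D(1)\le2\bar D+1$. Since $\mathcal G_\infty-\mathcal G_T\le2\operatorname{Tr}(H_\infty-H_T)$, the lemma follows. $\square$

Under the hypothesis of Lemma 5, the modification $\sharp$ does not affect the readout. Lemmas 3–5 and A.2 then give $\mathcal G_T\ge\gamma L-O(1+\bar D)$. This completes the proof of Theorem 1. $\square$

### A.4 Proof of Theorem 2

We first construct a nearly pink scalar readout from one group $U$ of log-rates, keeping one mode for each distinct rate. Put $M_U=\int_{-L}^0\operatorname{dist}(u,U)^2du$. Let $\ell_i$ be the length of the part of $[-L,0]$ whose nearest point in $U$ is $\log s_i$. Take
$$c_i^2=s_i\ell_i/Z,\qquad Z=\sum_is_i\ell_i .$$

Define $\Xi(t)=\sum_{\log s_i\le t}\ell_i-(t+L)$ on $[-L,0]$, and $\Xi=0$ elsewhere. Each log-rate divides its cell into two intervals. On such an interval, of length $\ell$, both $\Xi^2$ and $\operatorname{dist}(\cdot,U)^2$ integrate to $\ell^3/3$. Hence $\|\Xi\|_2^2=M_U$. Integration by parts gives $Z=\int_{-L}^0e^t(1-\Xi(t))\,dt\le1+\sqrt{M_U}$.

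In both cases of (3), $\Phi=F+\varepsilon$, where $\varepsilon$ and $\varepsilon'$ are $O(1)$ on $[0,1]$. Put $\rho(u)=Ze^u\Phi(e^u)$. Since $s\omega/(s^2+\omega^2)=\frac12\operatorname{sech}\log(\omega/s)$, we have
$$\rho=\tfrac12\operatorname{sech}*\mathbf 1+\tfrac12\operatorname{sech}'*\,\Xi+Ze^u\varepsilon(e^u).$$
Young's inequality and $\int\operatorname{sech}=\pi$ give
$$\int_{-L-1}^0\big[(\rho-\pi/2)^2+\rho'^2\big]du\lesssim1+M_U .$$

Now $\beta-1=-\rho'/\rho$. Where $\rho\ge1$, we have $|\beta-1|\le|\rho'|$. Where $\rho<1$, we have $|\beta-1|\le1\le2|\rho-\pi/2|$. By Jensen's inequality,
$$\bar D\le\int_{-L-1}^0(\beta-1)^2du\lesssim1+M_U.$$
By Theorem 1(b), this readout scores at least $\gamma L-O(1+M_U)$.

Use one such row for each group of an optimal splitting. The rows have disjoint supports, so they are orthonormal and $H$ is block diagonal. Their scores add, which proves the lower bound in (a). The upper bound and part (b) now follow from Theorem 1(a).

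For (c), (3) gives $\Phi_v(1)\le2$ and $\sum_{s_i\le\omega}(v^\top c_i)^2\le2\omega^2\Phi_v(\omega)$. Apply (4) with $u_1=\log\omega$ and $u_2=0$, and then use (b).

Finally, let $d$ be fixed, $L\to\infty$ and $M=o(L)$. The first two limits follow from (a) and (b). A group with no log-rate in $[-L,-L/2]$ would force $M\ge L^3/24$, so eventually $s_d\le\sqrt a$. By (c) with $\omega=\sqrt a$, every unit vector $C^\top v$ has squared projection at most $a^{1/2-o(1)}$ onto the PCA subspace. All principal angles therefore tend to $\pi/2$. $\square$

### A.5 Proof of Theorem 3

After a change of output coordinates, $y=\bar C\xi$ with $\bar C=(CS^{-1}C^\top)^{-1/2}CS^{-1/2}$, so that $\bar C\bar C^\top=I$. Put $E=\bar C^\top\bar C$, $E^\perp=I-E$ and $\Lambda=e^{-\tau S}$.

Observing the window is equivalent to observing $y(-\tau)$ and the scaled increments
$$z_k=\tau^{-1/2}\big[y(-(k+1)\tau)-y(-k\tau)\big],\qquad1\le k<T.$$
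Let $\tilde z_k$ be the residual of $z_k$ given $y(-\tau)$. Expanding $\operatorname{Cov}(\xi(t),\xi(t'))=e^{-S|t-t'|}$ gives
$$\operatorname{Cov}(\xi(0),\tilde z_k)=-\sqrt\tau\,E^\perp S\bar C^\top+O(\tau^{3/2}),\qquad\operatorname{Cov}(\tilde z_k,\tilde z_l)=2\delta_{kl}\,\bar CS\bar C^\top+O(\tau).$$
These estimates are uniform in $C$, and $\bar CS\bar C^\top\ge s_1I$. Hence
$$H=\Lambda E\Lambda+\tfrac12(T-1)\tau\,E^\perp S\bar C^\top(\bar CS\bar C^\top)^{-1}\bar CSE^\perp+O(\tau^2).$$

By (2), $\mathcal G=d+2\operatorname{Tr}(E^\perp H)-\|H-E\|_F^2$. Both $\|H-E\|_F^2$ and $\operatorname{Tr}(E^\perp\Lambda E\Lambda)$ are $O(\tau^2)$. The coefficient of $(T-1)\tau$ in $\mathcal G$ is therefore
$$\big\|(\bar CS\bar C^\top)^{-1/2}\bar CSE^\perp\big\|_F^2=\operatorname{Tr}\big[(\bar CS\bar C^\top)^{-1}\bar CS^2\bar C^\top-\bar CS\bar C^\top\big]=\Psi(C).$$
It is nonnegative, and it vanishes exactly when the row space of $\bar C$, or equivalently of $C$, is invariant under $S$.

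For $d=1$ we recall the short proof of the inequality of Shisha and Mond [1967], because we need its equality case. Put $m=CS^{-1}C^\top$. Averaging $s_i+s_1s_N/s_i\le s_1+s_N$ with weights $c_i^2$ gives
$$\Psi(C)\le s_1+s_N-s_1s_Nm-1/m\le(\sqrt{s_N}-\sqrt{s_1})^2 .$$
Equality holds exactly when $C$ loads only on the rates $s_1$ and $s_N$, and $m=(s_1s_N)^{-1/2}$. This forces $c_1^2=\sqrt{s_1}/(\sqrt{s_1}+\sqrt{s_N})$. Because the expansion is uniform, every limit of FCCA optimizers as $\tau\to0$ maximizes $\Psi$. The tangent of its angle with $e_1$ is therefore $(s_N/s_1)^{1/4}$. $\square$
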